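# Note on the number of finite moments in robust spatial regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gheriballah and Rouane (2014) state an $L_p$ rate for spatial kernel M-estimators, for every $p$ and without a moment condition. We determine how large $p$ can be for any estimator when the level of the regression function is unrestricted. The design is i.i.d. The errors have tail index $\nu$ and are a smooth increasing transform of a stationary Gaussian field, whose correlations are nonnegative and tend to zero and whose covariance matrices are uniformly positive definite. If the observed rectangle has $n$ sites and capacity $\kappa_n$, the worst-case $L_p$ risk can be finite up to $p\sim\min\{\nu\kappa_n,(\nu\kappa_n+n)/2\}$ and no further, under both short and long memory. Up to any fixed fraction of this order, a clipped kernel M-estimator satisfies a risk bound that is uniform in $p$. The bound is minimax in order for summable correlations and for power-law spectra. For non-Gaussian dependence, we give an example with an arbitrarily fast mixing rate in which every estimator has infinite worst-case risk for all $p>\nu$.

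*Keywords:* $L_p$ risk, Robust estimation, Spatial process, Capacity, Minimax lower bound.

*2020 MSC:* 62G08, 62G35, 62M40, 60G15.

## 1 Introduction

Spatial data often combine dependence with heavy tails, and kernel M-estimators with a bounded score are a natural tool for them. Gheriballah et al. (2010) studied these estimators on mixing random fields. Following work of Crambes et al. (2008) on functional data, Gheriballah and Rouane (2014) then stated the bound

$$\|\hat\theta_x-\theta_x\|_p=O(h^2)+O\big((nh^d)^{-1/2}\big),\qquad 1\le p<\infty. \tag{1.1}$$

Here $n$ is the number of sites, $h$ the bandwidth and $d$ the dimension of the covariate. No moment of the response is assumed. In that generality (1.1) needs a correction, since with positive probability the estimator equals a single response (Remark 4.1). We ask how far (1.1) can be extended in $p$ if the estimator may be changed freely.

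For independent data, the tail exponent of a location estimator is a classical measure of robustness. It was introduced by Jurečková (1981) and related to the breakdown point by He et al. (1990) and Kušnier and Mizera (2001). Under Gaussian dependence, the probability that several coordinates are large is governed by a quadratic program, or equivalently a capacity: see Hashorva and Hüsler (2003), Adler et al. (2014) and Feldheim et al. (2026). Das and Fasen-Hartmann (2024) used such programs to find the tail exponents of joint exceedances, and hence of order statistics, for heavy-tailed vectors with a Gaussian copula. These are the closest results we know of. They do not identify the best exponent over all estimators for a dependent field.

Concerning rates, Hall and Hart (1990) and Yang (2001) studied the cost of long memory under quadratic loss. Im and Kurisu (2026) obtained the optimal dependence of robust pointwise regression on the confidence level for independent data.

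We find the best exponent for Gaussian-copula fields with nonnegative correlations, under the hypotheses of Section 3. It is determined by the capacity of the observed rectangle, and no regular variation of the correlations is required. It is attained asymptotically by the Cauchy location estimator, which uses neither the tail index nor the correlations. Clipping the kernel M-estimator around this estimator gives a version of (1.1) that holds almost up to the critical order. An example shows that mixing alone does not allow such a repair.

Section 2 defines the model and the estimators, and Section 3 lists the hypotheses. The three theorems are in Section 4. The lemmas on which they rest are proved in the Appendix.

## 2 The model

Let $I=\prod_{l=1}^N\{1,\dots,n_l\}$ and $n=n_1\cdots n_N$. Limits are taken as $\ell=\min_l n_l\to\infty$ with $\max_l n_l/\ell$ bounded. A subscript $n$ indicates dependence on $I$. We observe $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ for $i\in I$, where

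$$Y_i=m(X_i)+\varepsilon_i,\qquad \varepsilon_i=Q(G_i). \tag{2.1}$$

The function $Q$ is increasing, and $(G_i)_{i\in\mathbb Z^N}$ is a centred stationary Gaussian field with unit variance and correlation function $r$. Write $\Sigma=(r(i-j))_{i,j\in I}$.

Fix $x\in\mathbb R^d$ and a score $\psi$. The target $\theta_x$ is the zero of $t\mapsto E[\psi(Y_i-t)\mid X_i=x]$. Our normalization of $Q$ will give $\theta_x=m(x)$.

We use three estimators. The Cauchy location estimator $\tilde\theta$ (see Bai and Fu (1987)) is the smallest global minimizer of

$$t\mapsto\sum_{i\in I}\log\langle Y_i-t\rangle,\qquad \langle y\rangle=(1+y^2)^{1/2}.$$

The kernel M-estimator $\hat\theta_x$ is the solution of

$$\sum_{i\in I}K_i\,\psi(Y_i-t)=0,\qquad K_i=K\big(h^{-1}(x-X_i)\big),$$

with $\hat\theta_x=\tilde\theta$ if all $K_i$ vanish. For a constant $b>0$, the clipped estimator $\check\theta_x$ is the point of $[\tilde\theta-b,\tilde\theta+b]$ nearest to $\hat\theta_x$.

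For finitely supported $\mu:\mathbb Z^N\to\mathbb R$, put $\mathcal I(\mu)=\sum_{i,j}\mu_i\mu_j r(i-j)$. The *capacity* of a finite set $A$ is

$$\operatorname{Cap}(A)=\max\Big\{2\sum_i\mu_i-\mathcal I(\mu):\ \mu\ge0,\ \operatorname{supp}\mu\subset A\Big\}. \tag{2.2}$$

Equivalently, $1/\operatorname{Cap}(A)$ is the least variance of a convex combination of the $G_i$, $i\in A$. We set

$$\kappa_n=\operatorname{Cap}(I),\qquad \beta_n=\mathbf 1^\top\Sigma^{-1}\mathbf 1,\qquad \chi_n=\sum_{j\in I-I}r(j),\qquad \chi=\sum_{j\in\mathbb Z^N}r(j).$$

## 3 Assumptions

Fix $\nu>0$ and $L>0$.

**(H1)** The $X_i$ are i.i.d. and independent of $(G_i)$. Their density $f$ is continuously differentiable near $x$, and $f(x)>0$.

**(H2)** We have $r\ge0$ and $r(i)\to0$ as $\|i\|\to\infty$. For some $\sigma>0$, $\mathcal I(\mu)\ge\sigma^2\sum_i\mu_i^2$ for all finitely supported $\mu$.

**(H3)** The score $\psi$ is odd and of class $C^2$, $\psi'>0$, and $\psi,\psi',\psi''$ are bounded. The kernel $K$ is a bounded symmetric probability density supported in the unit ball.

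**(H4)** The pair $(m,Q)$ is unknown and ranges over $\mathcal M\times\mathcal Q$, defined as follows.

(i) $\mathcal M$ consists of the $C^2$ functions for which $|m-m(x)|$, $\|\nabla m\|$ and $\|\nabla^2m\|$ are bounded by $L$. The value $m(x)$ is unrestricted.

(ii) $\mathcal Q$ consists of the $C^1$ functions with $Q'>0$, $E\psi(Q(G_0))=0$ and

$$\Big|\log Q'(z)-\frac{z^2}{2\nu}\Big|\le L(1+|z|),\qquad z\in\mathbb R.$$

Under (H4) the errors have tail index $\nu$. For suitable $L$, the class covers Student errors with $\nu$ degrees of freedom and, after centring, the heavy-tailed Tukey $g$-and-$h$ fields of Xu and Genton (2017).

The last part of (H2) holds when the spectral density is bounded away from zero. Both $\chi<\infty$ (short memory) and $\chi=\infty$ (long memory) are allowed.

Constants $c,C>0$ may depend on the fixed quantities above, on $r$, on the bound for $\max_l n_l/\ell$, and on auxiliary parameters such as $b,\delta,\eta$. Unless $I$ is said to be fixed, they do not depend on $I$. They never depend on $p,h,m$ or $Q$.

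## 4 Main results

For an estimator $T$, define

$$R_n(T,p)=\sup_{(m,Q)\in\mathcal M\times\mathcal Q}\|T-\theta_x\|_p,\qquad p_n(T)=\sup\{p>0:R_n(T,p)<\infty\},$$

with $\sup\emptyset=0$. Put $R_n(p)=\inf_TR_n(T,p)$ and $p_n^*=\sup_Tp_n(T)$. Here $T$ ranges over all estimators, including those that use $r$ and $\nu$. Finally, let

$$\Lambda_n=\min\Big\{\nu\kappa_n,\ \frac{\nu\kappa_n+n}{2}\Big\}.$$

### 4.1 The critical order

Call $T$ *order-preserving* if it is nondecreasing in each response. Medians and trimmed means are examples.

**Theorem 4.1.** *Assume (H1)–(H4).*

*(i) For every rectangle, $p_n^*\le\nu\kappa_n$. If $\nu\le1$, then $p_n(\tilde\theta)\ge\nu\kappa_n-1$.*

*(ii) For every $\nu>0$,*

$$p_n^*\sim p_n(\tilde\theta)\sim\Lambda_n .$$

*(iii) If $\chi<\infty$, then $p_n(T)\le(1+o(1))\nu\kappa_n/2$ uniformly over order-preserving $T$.*

*The upper bounds remain true when $m$ is known to be constant and $Q$ is any known element of $\mathcal Q$.*

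By Lemma 4.1 below, part (ii) reads

$$p_n^*\sim n\min\Big\{\frac\nu\chi,\ \frac12+\frac{\nu}{2\chi}\Big\}\quad\text{if }\chi<\infty,\qquad\quad p_n^*\sim\nu\kappa_n\quad\text{if }\chi=\infty .$$

For the Gaussian free field on $\mathbb Z^3$, for instance, $p_n^*\asymp n^{1/3}$. Under short memory, part (iii) shows that order-preserving estimators lose asymptotically at least the factor $\min\{2,1+\chi/\nu\}>1$.

Call $w:I\to[0,\infty)$ *admissible* if $(\Sigma w)_i\le1$ whenever $w_i>0$. We write $\preceq$ for the positive semidefinite order.

**Proof.** Part (i) follows from Lemmas 4.2(a) and 4.3(a) below. Lemma 4.3(b) gives $p_n(\tilde\theta)\ge(1-\delta)\Lambda_n-1$ for each $\delta\in(0,1)$ and large $n$, and $\Lambda_n\to\infty$ by Lemma 4.1(b).

If $\chi=\infty$, then $\kappa_n=o(n)$. Thus $\Lambda_n=\nu\kappa_n$ eventually, and (ii) follows from (i).

If $\chi<\infty$, cut $I$ into two rectangles of sizes $(1+o(1))n/2$. By Lemma 4.1(d), each of them satisfies

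$$\operatorname{Cap}(A)\le\mathbf 1_A^\top\Sigma^{-1}\mathbf 1_A\le(1+o(1))\kappa_n/2 .$$

Lemma 4.2(b) now completes (ii), and Lemma 4.2(c) gives (iii). ∎

**Lemma 4.1.** *Assume (H2).*

*(a) If $w$ is admissible, then $\max_i w_i\le1$, $\sum_iw_i\le\kappa_n$ and $\operatorname{diag}(w)\preceq\Sigma^{-1}$.*

*(b) We have $n/\chi_n\le\kappa_n\le\min\{n,9^Nn/\chi_n\}$. Hence $\kappa_n\to\infty$, and $\kappa_n=o(n)$ if $\chi=\infty$.*

*(c) For each $\delta\in(0,1)$ there is $M$ such that, for large $n$, some admissible $w$ satisfies*

$$\sum_iw_i\ge(1-\delta)\kappa_n,\qquad \max_iw_i\le M\kappa_n/n .$$

*(d) For $A\subset I$, $\operatorname{Cap}(A)\le\mathbf 1_A^\top\Sigma^{-1}\mathbf 1_A$. In particular $\kappa_n\le\beta_n$. If $\chi<\infty$ and $A\subset I$ is a rectangle whose sides tend to infinity, then $\mathbf 1_A^\top\Sigma^{-1}\mathbf 1_A\le(1+o(1))|A|/\chi$. In that case $\kappa_n\sim\beta_n\sim n/\chi$.*

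*(e) If $G$ has a spectral density $S(\omega)\asymp\|\omega\|^{-\gamma}$ on $[-\pi,\pi]^N$, with $0<\gamma<N$, then $\kappa_n\asymp\beta_n\asymp n^{1-\gamma/N}$.*

**Lemma 4.2.** *Assume (H1)–(H4), and fix $I$, $A\subset I$ and $Q\in\mathcal Q$. The supremum of $\|T-\theta_x\|_p$ over constant functions $m$ is infinite in each of these cases:*

*(a) $p>\nu\kappa_n$;*

*(b) $p>\nu\mathbf 1_B^\top\Sigma^{-1}\mathbf 1_B+|B|$ for both $B=A$ and $B=I\setminus A$;*

*(c) $T$ is order-preserving and $p>\nu\max\{\operatorname{Cap}(A),\operatorname{Cap}(I\setminus A)\}$.*

**Lemma 4.3.** *Assume (H1)–(H4), and put $\Delta=\tilde\theta-\theta_x$.*

*(a) If $\nu\le1$, then $p_n(\tilde\theta)\ge\nu\kappa_n-1$.*

*(b) For any $\nu>0$ and $\delta\in(0,1)$, there is an integer $t_\delta\ge2$ such that, for large $n$, all $(m,Q)$ and all integers $t$ with $|t|\ge t_\delta$,*

$$P(|\Delta-t|\le1/2)\le|t|^{-(1-\delta)\Lambda_n}.$$

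**Remark 4.1.** For small $h$, the event that exactly one $K_i$ is positive has positive probability and is independent of the errors. On this event $\hat\theta_x=Y_i$. Therefore $\|\hat\theta_x-\theta_x\|_p=\infty$ whenever $E|\varepsilon_0|^p=\infty$. In particular, (1.1) fails for independent Cauchy errors.

### 4.2 Convergence in $L_p$ norm below the critical order

**Theorem 4.2.** *Assume (H1)–(H4). There are $b_0,h_0>0$ such that the following holds for every fixed $b\ge b_0$ and $\delta\in(0,1)$. For large $n$, all $0<h\le h_0$ and all $1\le p\le(1-\delta)\Lambda_n$,*

$$R_n(\check\theta_x,p)\le C\Big\{h^2+\Big(\frac p{nh^d}\Big)^{1/2}+\Big(\frac p{\kappa_n}\Big)^{1/2}\Big\} \tag{4.1}$$

*and*

$$c\Big\{\Big(\frac pn\Big)^{\frac2{d+4}}+\Big(\frac p{\beta_n}\Big)^{\frac12}\Big\}\le R_n(p)\le C\Big\{\Big(\frac pn\Big)^{\frac2{d+4}}+\Big(\frac p{\kappa_n}\Big)^{\frac12}\Big\}. \tag{4.2}$$

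*For large $n$ and $p\ge(1+\delta)\Lambda_n$, we have $R_n(p)=\infty$.*

If $\chi<\infty$, the last term of (4.1) is absorbed by the second. Thus (1.1) holds for the clipped estimator, and $R_n(p)\asymp(p/n)^{2/(d+4)}$ throughout the stated range. For the spectra of Lemma 4.1(e), (4.2) gives

$$R_n(p)\asymp(p/n)^{2/(d+4)}+(p/n^{1-\gamma/N})^{1/2}.$$

We do not claim that the two sides of (4.2) match for every $r$ satisfying (H2).

**Proof.** The last assertion follows from Theorem 4.1. Take $b_0=t_{1/2}$ from Lemma 4.3. If $|\Delta|\le b$, the clipping interval contains $\theta_x$. Otherwise $|\check\theta_x-\theta_x|\le2|\Delta|$. Hence

$$|\check\theta_x-\theta_x|\le2b\min\{|\hat\theta_x-\theta_x|,1\}+2|\Delta|\,\mathbf 1_{\{|\Delta|>b\}}. \tag{4.3}$$

Lemma 4.3(b) gives $P(|\Delta|>b)\le2\sum_{t\ge2}t^{-\Lambda_n/2}\le C2^{-\Lambda_n/2}$. Applying it again with $\delta/2$, we get

$$E\big[|\Delta|^p\mathbf 1_{\{|\Delta|>b\}}\big]\le t_{\delta/2}^{\,p}P(|\Delta|>b)+2\sum_{t\ge t_{\delta/2}}(2t)^pt^{-(1-\delta/2)\Lambda_n}\le C^p2^{-\delta\Lambda_n/2}.$$

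Since $\Lambda_n\ge\nu\kappa_n/2$, the last term of (4.3) has $L_p$ norm at most $Ce^{-c\kappa_n/p}\le C(p/\kappa_n)^{1/2}$. Lemma 4.4 below bounds the first term and yields (4.1).

As $p\le\nu n$, we may choose $h=h_0(p/(\nu n))^{1/(d+4)}$. This gives the upper bound in (4.2). The lower bound is Lemma 4.5. ∎

**Lemma 4.4.** *Under (H1)–(H4), there is $h_0\in(0,1]$ such that, for all $h\le h_0$ and $p\ge1$, the norm $\|\min\{|\hat\theta_x-\theta_x|,1\}\|_p$ is bounded by the right side of (4.1).*

**Lemma 4.5.** *Under (H1)–(H4), the lower bound in (4.2) holds for $1\le p\le\nu\kappa_n$.*

### 4.3 Mixing alone gives no extra moments

We now keep the i.i.d. design, independent of the errors, but drop the representation $\varepsilon_i=Q(G_i)$. Let $\alpha(A,A')$ be the strong mixing coefficient between $(X_i,Y_i)_{i\in A}$ and $(X_i,Y_i)_{i\in A'}$.

**Theorem 4.3.** *Let $\nu>0$, and let $\varphi:(0,\infty)\to(0,1]$ be nonincreasing. There is a strictly stationary error field with Student $t_\nu$ marginals and the following properties.*

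*(i) For all disjoint finite sets $A,A'$,*

$$\alpha(A,A')\le\min\{|A|,|A'|\}\,\varphi(\operatorname{dist}(A,A')).$$

*(ii) For every rectangle, every estimator $T$ and every $p>\nu$, the supremum of $\|T-\theta_x\|_p$ over constant functions $m$ is infinite.*

Part (i) is the mixing condition (2.1)–(2.2) of Gheriballah and Rouane (2014), with a rate as fast as we wish. By (ii), every translation-equivariant estimator has infinite risk at $m=0$. So no such estimator satisfies (1.1) for $p>\nu$ under their hypotheses alone.

**Proof.** Consider the cubes $j+\{-k,\dots,k\}^N$, for $j\in\mathbb Z^N$ and $k\ge0$. Declare all cubes with $k=0$ active. Declare each other cube active independently, with probability

$$a_k=2^{-k-2}(2k+1)^{-N}\varphi(2k\sqrt N).$$

Almost surely each site lies in finitely many active cubes. Let $B(i)$ be the largest one containing $i$, with ties broken by the lexicographic order of the centres.

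Independently, attach to the cubes i.i.d. chi-squared variables $V_B$ with $\nu$ degrees of freedom, and to the sites i.i.d. standard normal variables $Z_i$. The field $\varepsilon_i=Z_i(\nu/V_{B(i)})^{1/2}$ is stationary and has $t_\nu$ marginals.

A cube meeting both $A$ and $A'$ has $2k\sqrt N\ge\operatorname{dist}(A,A')$. The probability that some such cube is active is therefore at most

$$\tfrac14\min\{|A|,|A'|\}\,\varphi(\operatorname{dist}(A,A')).$$

Deactivating these cubes makes the two families of observations independent, and changes them only on that event. So $\alpha(A,A')$ is at most three times this probability, which proves (i).

With positive probability, a given large cube containing $I$ is active and no other cube of at least that size meeting $I$ is active. On this event $(\varepsilon_i)_{i\in I}$ is multivariate Student. For fixed $I$, its density is thus at least $c(1+\|y\|)^{-\nu-n}$. Integrating over $[2t,3t]^I$ shows that the laws for $m\equiv0$ and $m\equiv t$ satisfy $\int\min\{dP_0,dP_t\}\ge ct^{-\nu}$ for $t\ge1$. Part (ii) follows from the two-point inequality (5.1) as $t\to\infty$. ∎

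## 5 Appendix

We use two standard tools. First, if laws $P_0,P_1$ have targets $\theta_0,\theta_1$, then

$$E_0|T-\theta_0|^p+E_1|T-\theta_1|^p\ge\Big|\frac{\theta_1-\theta_0}2\Big|^p\int\min\{dP_0,dP_1\}. \tag{5.1}$$

The last integral is at least $\frac12e^{-\mathrm{KL}(P_0,P_1)}$ (Tsybakov (2009), Lemma 2.6).

Second, let $(G_i)_{i\in I}$ be centred Gaussian with unit variances and $\Sigma\preceq\lambda\,\mathrm{Id}$. Then, for nonnegative measurable $F_i$,

$$E\prod_iF_i(G_i)\le\prod_i\big(EF_i(G_i)^\lambda\big)^{1/\lambda} \tag{5.2}$$

(Chen et al. (2015), Theorem 1).

We also need estimates for $H=Q^{-1}$. By (H4), $|Q(z)-Q(0)|$ is bounded by a fixed function of $z$. The condition $E\psi(Q(G_0))=0$ then forces $|Q(0)|\le C$. Integrating the bounds on $Q'$ gives $\log\langle Q(z)\rangle=z^2/(2\nu)+O(1+|z|)$. Hence, uniformly over $\mathcal Q$,

$$\Big|\frac{H(y)^2}{2\nu}-\log\langle y\rangle\Big|+\big|\log H'(y)+\log\langle y\rangle\big|\le C\big(1+\sqrt{\log\langle y\rangle}\big). \tag{5.3}$$

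Finally, let $e^A$ be the maximizer in (2.2) for $A\subset I$, and put $e=e^I$. The first-order conditions give $(\Sigma e^A)_i\ge1$ on $A$, with equality where $e^A_i>0$. So $e^A$ is admissible and

$$\sum_ie_i^A=\mathcal I(e^A)=\operatorname{Cap}(A).$$

**Proof of Lemma 4.1.** (a) Since $r\ge0$, we have $w_i\le(\Sigma w)_i\le1$ on the support of $w$. Also $\mathcal I(w)\le\sum_iw_i$, so (2.2) gives $\sum_iw_i\le\kappa_n$. For any real vector $a$, the inequality $2a_ia_j\le a_i^2+a_j^2$ gives Schur's bound

$$\sum_{i,j}w_iw_jr(i-j)a_ia_j\le\sum_iw_ia_i^2(\Sigma w)_i\le\sum_iw_ia_i^2 .$$

With $W=\operatorname{diag}(w)$, this means $W^{1/2}\Sigma W^{1/2}\preceq\mathrm{Id}$. The matrix $\Sigma^{1/2}W\Sigma^{1/2}$ has the same eigenvalues, so $W\preceq\Sigma^{-1}$.

(b) The constant weight $1/\chi_n$ is admissible, which gives the lower bound. Also $\kappa_n=\sum_ie_i\le n$.

Let $I^+$ be the union of $I$ and its $3^N-1$ adjacent translates. Then $I^+-i\supset I-I$ for $i\in I$. The Cauchy–Schwarz and triangle inequalities for the norm $\mathcal I^{1/2}$ yield

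$$\chi_n\kappa_n\le\sum_{i\in I}\sum_{j\in I^+}e_ir(i-j)\le\kappa_n^{1/2}\,3^N\mathcal I(\mathbf 1_I)^{1/2}\le3^N(\kappa_nn\chi_n)^{1/2}.$$

This is the remaining upper bound. The limits follow because $\chi_n\to\chi$ and, by (H2), $\chi_n=o(n)$.

(c) The measure $e$ may be concentrated on the boundary of $I$. We spread it inwards, at a scale selected by a square function estimate of the kind used in ergodic theory (Jones et al. (1996)).

For $\tau\in\{-1,1\}^N$, let $e_\tau$ be the restriction of $e$ to the sites with $i_l\le n_l/2$ when $\tau_l=1$ and $i_l>n_l/2$ when $\tau_l=-1$. Let $u_{k,\tau}$ be the uniform probability on $\prod_l\tau_l\{0,\dots,k-1\}$, and put $u_k=u_{k,(1,\dots,1)}$. For $k\le\ell/2$, the measure

$$\mu^k=\sum_\tau e_\tau*u_{k,\tau}$$

is supported in $I$, has mass $\kappa_n$, and is bounded by $\kappa_n/k^N$.

The Fourier transform of $u_{k,\tau}$ is $\prod_lD_k(\tau_l\omega_l)$, where $D_k(s)=k^{-1}\sum_{j=0}^{k-1}\exp(\mathrm ijs)$. For $|s|\le\pi$,

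$$|D_k(s)|\le1,\qquad |D_k(s)-D_k(-s)|\le2\pi\min\{k|s|,(k|s|)^{-1}\}.$$

Changing one factor at a time, we find that $\sum_k|\hat u_{k,\tau}(\omega)-\hat u_k(\omega)|^2$, summed over powers of two, is bounded by a constant depending only on $N$. Now $\mathcal I(\mu)$ is the integral of $|\hat\mu|^2$ against the spectral measure of $G$. Therefore, summing over powers of two up to $\ell/2$,

$$\sum_k\mathcal I(\mu^k-e*u_k)\le C_N\sum_\tau\mathcal I(e_\tau)\le C_N\kappa_n .$$

The last step uses $r\ge0$. Moreover $\mathcal I(e*u_k)\le\kappa_n$, because $|\hat u_k|\le1$.

Choose $J$ with $(1+\sqrt{C_N/J})^2\le1+\delta/2$. For large $n$, one of the $J$ largest powers of two not exceeding $\ell/2$ then satisfies $\mathcal I(\mu^k)\le(1+\delta/2)\kappa_n$. Since $k\ge2^{-J-1}\ell$ and $n\asymp\ell^N$, we also have $\sum_i(\mu_i^k)^2\le M_0\kappa_n^2/n$, with $M_0$ independent of $n$.

Put $\rho=\delta n/(2M_0\kappa_n)$, and let $w\ge0$ on $I$ maximize

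$$2\sum_iw_i-\mathcal I(w)-\rho\sum_iw_i^2.$$

On the support of $w$ we have $(\Sigma w)_i+\rho w_i=1$. So $w$ is admissible, $w_i\le1/\rho$, and the maximum equals $\sum_iw_i$. Comparison with $\mu^k$ shows that the maximum is at least $(1-\delta)\kappa_n$. Take $M=2M_0/\delta$.

(d) For $g\in\mathbb R^I$,

$$g^\top\Sigma^{-1}g=\max_{a\in\mathbb R^I}\{2a^\top g-\mathcal I(a)\}.$$

Comparison with (2.2) proves the first claim. Suppose $G$ has spectral density $S$ with respect to normalized Lebesgue measure, and let $\bar g$ be a finitely supported extension of $g$. Parseval's identity in the last display gives

$$g^\top\Sigma^{-1}g\le\int|\hat{\bar g}|^2/S. \tag{5.4}$$

If $\chi<\infty$, then $S$ is continuous, $S\ge\sigma^2$ and $S(0)=\chi$. The functions $|\hat{\mathbf 1}_A|^2/|A|$ are Fejér kernels, so for $\bar g=\mathbf 1_A$ the right side of (5.4) is $(1+o(1))|A|/\chi$. Taking $A=I$ and using (b) gives $\kappa_n\sim\beta_n\sim n/\chi$.

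(e) Splitting the spectral integral at $\|\omega\|=1/\ell$ gives

$$\mathcal I(\mathbf 1_I)\le Cn^2\ell^{\gamma-N}+Cn\ell^\gamma\le Cn\ell^\gamma.$$

Hence $\kappa_n\ge n^2/\mathcal I(\mathbf 1_I)\ge cn\ell^{-\gamma}$.

Next apply (5.4) to $\bar g(i)=\phi(i/\ell)$, where $\phi$ is a fixed smooth compactly supported function equal to one on $I/\ell$. Use

$$\|\omega\|^\gamma\le C\ell^{-\gamma}\Big(1+\ell^{2N}\sum_l|\exp(\mathrm i\omega_l)-1|^{2N}\Big).$$

The $N$th differences of $\bar g$ are $O(\ell^{-N})$ and are supported on $O(n)$ sites. Parseval's identity gives $\beta_n\le Cn\ell^{-\gamma}$. Together with $\kappa_n\le\beta_n$, this proves (e). ∎

**Proof of Lemma 4.2.** Here $I$ is fixed and $t\to\infty$. We compare $m\equiv0$ with $m\equiv t$. The design has the same law in both cases and is independent of the responses. The error vector has density

$$q(y)=\phi_\Sigma\big((H(y_i))_{i\in I}\big)\prod_iH'(y_i),$$

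where $\phi_\Sigma$ is the $N(0,\Sigma)$ density.

Fix $g\in\mathbb R^I$. Say that $y$ has *profile* $g$ if $\langle y_i\rangle\asymp t^{g_i^2}$ for all $i$, and $y_i$ has the sign of $g_i$ whenever $g_i\neq0$. By (5.3), we then have $H(y_i)=(g_i+o(1))\sqrt{2\nu\log t}$, and so

$$q(y)=t^{-\nu g^\top\Sigma^{-1}g-\|g\|^2+o(1)}. \tag{5.5}$$

This holds uniformly on each of the boxes below.

(a) Take $g=\Sigma e$, so that $g\ge\mathbf 1$ and $g^\top\Sigma^{-1}g=\kappa_n$. The box $\prod_i[2t^{g_i^2},3t^{g_i^2}]$ has volume $t^{\|g\|^2}$. On it, both $y$ and $y-t\mathbf 1$ have profile $g$. Therefore

$$\int\min\{q(y),q(y-t\mathbf 1)\}\,dy\ge t^{-\nu\kappa_n+o(1)},$$

and the right side of (5.1) tends to infinity.

(b) On the unit cube $t\mathbf 1_A+[0,1]^I$, the vector $y$ has profile $\mathbf 1_A$ and $y-t\mathbf 1$ has profile $-\mathbf 1_{I\setminus A}$. Apply (5.5) and (5.1).

(c) Take $g=\Sigma e^A\ge\mathbf 1_A$. The box $\prod_i[2t^{g_i^2},3t^{g_i^2}]$ lies in $\{y\ge t\mathbf 1_A\}$. By (5.5), and by the same argument with signs reversed,

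$$P(\varepsilon\ge t\mathbf 1_A)\ge t^{-\nu\operatorname{Cap}(A)+o(1)},\qquad P(\varepsilon\le-t\mathbf 1_{I\setminus A})\ge t^{-\nu\operatorname{Cap}(I\setminus A)+o(1)}.$$

Condition on the design, and evaluate $T$ at the response vector $t\mathbf 1_A$. If this value is at least $t/2$, the first event forces an error of at least $t/2$ under $m\equiv0$. Otherwise the second event forces such an error under $m\equiv t$. So the sum of the two $p$th moments tends to infinity. ∎

**Proof of Lemma 4.3.** Put $U_t(y)=\langle y\rangle/\langle y-t\rangle$. The criterion defining $\tilde\theta$ is no larger at $\tilde\theta$ than at $\theta_x$. Also $\log\langle\cdot\rangle$ is Lipschitz and $|m(X_i)-\theta_x|\le L$. Hence, for a constant $c_0>0$,

$$\{|\Delta-t|\le1/2\}\subset\Big\{\prod_iU_t(\varepsilon_i)\ge c_0^n\Big\}. \tag{5.6}$$

For $a,v>0$ and $|t|\ge2$,

$$\int\langle y\rangle^{-1-a}U_t(y)^v\,dy\le C_{a,v}|t|^{-\min\{a,\,v,\,1+a-v\}}\log|t|. \tag{5.7}$$

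Indeed, up to constants and a logarithm, the region $|y|\le|t|/2$ contributes $|t|^{-\min\{a,v\}}$, and the region $|y-t|\le|t|/2$ contributes $|t|^{-\min\{a,1+a-v\}}$. Outside the latter region $U_t\le3$, so the remainder is $O(|t|^{-a})$.

Suppose that all $w_i>0$ and $\operatorname{diag}(w)\preceq\Sigma^{-1}$. Then

$$\phi_\Sigma(z)\le(2\pi\sigma^2)^{-n/2}\prod_i\exp(-w_iz_i^2/2).$$

Apply Markov's inequality to the $v$th power of the product in (5.6), substitute $z_i=H(y_i)$, and use (5.3) and (5.7). For every $\eta>0$ this gives

$$P(|\Delta-t|\le1/2)\le\prod_{i\in I}C(w_i,v,\eta)\,|t|^{-\min\{\nu w_i,\,v,\,1+\nu w_i-v\}+\eta}. \tag{5.8}$$

*Part (a).* Fix $I$, and take $v=1$ and $w_i=(1-\delta)e_i+\delta/n$. Both $e$ and the constant weight $1/n$ are admissible. Thus $\operatorname{diag}(w)\preceq\Sigma^{-1}$ and $\nu w_i\le1$. The right side of (5.8) is at most $C|t|^{-(1-\delta)\nu\kappa_n+n\eta}$. Multiply by $|t|^p$ and sum over the integers. Since $\delta$ and $\eta$ are arbitrary, the risk is finite for $p<\nu\kappa_n-1$.

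*Part (b) when $\chi<\infty$.* Take $w_i=1/\chi$ and $v=(1+\nu/\chi)/2$, and put $a_*=\min\{\nu/\chi,v\}$. The right side of (5.8) is $(C|t|^{-a_*+\eta})^n$. This is at most $|t|^{-(a_*-2\eta)n}$ once $|t|$ exceeds a constant. Since $\Lambda_n\sim a_*n$, a small $\eta$ gives the claim.

*Part (b) when $\chi=\infty$.* Now $\Lambda_n=\nu\kappa_n=o(n)$ for large $n$, and the factor $C^n$ in (5.8) is too large. Fix $\eta\in(0,1/2)$, and take $w$ and $M$ from Lemma 4.1(c) with $\eta$ in place of $\delta$. Let

$$A_t=\{i\in I:|\varepsilon_i|\le|t|^{1-\eta}\}.$$

In what follows, $|t|$ exceeds a constant that does not depend on $n$. We treat separately the cases where $A_t$ is small and large.

Suppose first that $|A_t|\le\eta n/M$. Then $I\setminus A_t$ has $w$-mass at least $(1-2\eta)\kappa_n$. By (5.3), $G_i^2/2\ge(1-2\eta)\nu\log|t|$ on this set.

The eigenvalues $\lambda_j$ of $W^{1/2}\Sigma W^{1/2}$ lie in $[0,1]$, and their sum is $\sum_iw_i\le\kappa_n$. Since $1-(1-\eta)\lambda\ge\eta^\lambda$ on $[0,1]$,

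$$E\exp\Big(\frac{1-\eta}2\sum_iw_iG_i^2\Big)=\prod_j\big(1-(1-\eta)\lambda_j\big)^{-1/2}\le\eta^{-\kappa_n/2}.$$

Markov's inequality gives

$$P(|A_t|\le\eta n/M)\le\big(\eta^{-1/2}|t|^{-(1-2\eta)^3\nu}\big)^{\kappa_n}. \tag{5.9}$$

Suppose next that $|A_t|>\eta n/M$, and put $\zeta=\eta^2/M$. We have $U_t(\varepsilon_i)\le4|t|^{-\eta}$ for $i\in A_t$. So the event on the right of (5.6) implies

$$\prod_i\max\{U_t(\varepsilon_i),4\}\ge(c_0|t|^\zeta)^n .$$

Order the sites in any way. By (H2), the conditional law of $G_i$ given the preceding variables is Gaussian with variance at least $\sigma^2$. The conditional density of $\varepsilon_i$ is therefore at most $CH'$. By (5.3),

$$E\big[\max\{U_t(\varepsilon_i),4\}^{1/2}\mid G_j,\ j<i\big]\le2+C\int_{|y-t|\le|t|/2}U_t(y)^{1/2}H'(y)\,dy\le C|t|^{\zeta/8}.$$

Successive conditioning and Markov's inequality yield

$$P\big(|\Delta-t|\le1/2,\ |A_t|>\eta n/M\big)\le(C|t|^{-3\zeta/8})^n\le|t|^{-\zeta n/4}. \tag{5.10}$$

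Choose $\eta$ with $(1-2\eta)^3>1-\delta/2$. For $|t|$ beyond a constant, (5.9) is at most $|t|^{-(1-\delta/2)\nu\kappa_n}$. Since $\kappa_n=o(n)$, so is (5.10) for large $n$. As $\kappa_n\to\infty$, their sum is eventually at most $|t|^{-(1-\delta)\nu\kappa_n}$. ∎

**Proof of Lemma 4.4.** By translation equivariance we may assume $m(x)=0$. Put $\lambda(s)=E\psi(\varepsilon_0+s)$. Then $\lambda(0)=0$, and $\lambda'$ and $\lambda''$ are bounded. Since $|Q|\le C$ on $[-1,1]$, we also have $\lambda'\ge c$ on $[-1,1]$.

For small $h$, (H1), (H4) and the symmetry of $K$ give

$$EK_i\asymp h^d,\qquad E[K_im(X_i)]=O(h^{d+2}),\qquad E[K_im(X_i)^2]=O(h^{d+2}).$$

Let $\xi_i=K_i\psi(Y_i-t)$. A Taylor expansion of $\lambda$ at $-t$ shows that, for a large constant $C_1$ and $C_1h^2\le t\le1$,

$$E\xi_i=\lambda(-t)EK_i+O(h^{d+2})\le-ch^dt .$$

Given $G$, the $\xi_i$ are independent and bounded. Their conditional means have the form $F(G_i)$ with $|F|\le Ch^d$, and their conditional second moments are at most $Ch^d$. Hence, for $0\le s\le1$,

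$$E[\exp(s\xi_i)\mid G]\le\exp\big(sF(G_i)+Cs^2h^d\big).$$

The row sums of $\Sigma$ are at most $\chi_n$, so $\Sigma\preceq\chi_n\mathrm{Id}$. By (5.2) and Hoeffding's lemma for $F(G_i)$,

$$P\Big(\sum_i\xi_i\ge0\Big)\le\exp\Big(nh^d\big\{-cst+Cs^2(1+\chi_nh^d)\big\}\Big).$$

Take $s$ to be a small multiple of $t/(1+\chi_nh^d)$. The bound becomes $\exp(-ckt^2)$, where

$$\frac1k=\frac1{nh^d}+\frac{\chi_n}n\le\frac1{nh^d}+\frac{9^N}{\kappa_n}.$$

The event $\{\sum_i\xi_i\ge0\}$ contains $\{\hat\theta_x\ge t\}$, including the case where all $K_i$ vanish. The lower tail is treated in the same way. Thus $P(\min\{|\hat\theta_x|,1\}\ge t)\le2\exp(-ckt^2)$ for $t\ge C_1h^2$. Integration bounds the $L_p$ norm by $C_1h^2+C(p/k)^{1/2}$. ∎

**Proof of Lemma 4.5.** We obtain the two terms separately. Let $Q_0(z)=\int_0^z\exp(s^2/(2\nu))\,ds$, which belongs to $\mathcal Q$, and let $H=Q_0^{-1}$. Then $H'\le1$, and $(\log H')'=-HH'/\nu$ is bounded.

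*First term.* Put $h=h_0(p/(\nu n))^{1/(d+4)}$. With $Q=Q_0$, compare $m_0=0$ with $m_1(u)=c_1h^2\phi((u-x)/h)$. Here $\phi$ is smooth, is supported in the unit ball and has $\phi(0)=1$. The constant $c_1$ is small enough that $m_1\in\mathcal M$.

Condition on the design. Put $b_i=m_1(X_i)$ and $D_i(z)=H(Q_0(z)-b_i)-z$. Then

$$|D_i|\le|b_i|,\qquad |\log(1+D_i')|\le C|b_i|.$$

With $D=(D_i(G_i))_{i\in I}$,

$$\log\frac{q(\varepsilon)}{q(\varepsilon-(b_i)_i)}=D^\top\Sigma^{-1}G+\tfrac12D^\top\Sigma^{-1}D-\sum_i\log\big(1+D_i'(G_i)\big).$$

Gaussian integration by parts gives $E[D^\top\Sigma^{-1}G]=\sum_iED_i'(G_i)$. The conditional divergence is therefore

$$\tfrac12E[D^\top\Sigma^{-1}D]+\sum_iE\big[D_i'(G_i)-\log(1+D_i'(G_i))\big]\le C\sum_ib_i^2,$$

where we used $\Sigma^{-1}\preceq\sigma^{-2}\mathrm{Id}$. Averaging over the design gives $\mathrm{KL}\le Cnh^{d+4}\le Cp$. By (5.1), $R_n(p)\ge ch^2$.

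*Second term.* For $u>0$, define $\vartheta_u$ by $E\psi(Q_0(G_0+u)-\vartheta_u)=0$. Since $Q_0'\ge1$, we have $\vartheta_u\ge u$. If $u\le\min\{1,\nu L\}$, the function $Q_u(z)=Q_0(z+u)-\vartheta_u$ belongs to $\mathcal Q$.

Under $(m,Q)=(0,Q_0)$ the responses are $Q_0(G_i)$, and under $(\vartheta_u,Q_u)$ they are $Q_0(G_i+u)$. The divergence between these laws is $u^2\beta_n/2$. As $p\le\nu\kappa_n\le\nu\beta_n$, we may take $u=c_2(p/\beta_n)^{1/2}$ with $c_2$ small. Then (5.1) gives $R_n(p)\ge c(p/\beta_n)^{1/2}$. ∎
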